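# CRITICAL EXPONENTS AND UNIFORM ACCURACY OF UPDATE STRATEGIES FOR MONOTONE PROJECTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equations $u=\Pi_{[a,b]}(g(\theta)-G(\theta)u)$ are studied for monotone linear operators which are bounded on $L^2$ and $L^\infty$ but need not be smoothing. The data are Lipschitz and Bouligand differentiable in $\theta$, and $g(\theta)$ and the reference solution are bounded. Let $m$ be the limiting $L^\infty$ norm of the reference operator on functions of small support, and let $M_p=\max_{0\le s\le1}(s-s^{p-1})/(1+s^p)$. Lipschitz stability, Bouligand differentiability and first-order accuracy of the updates of Griesse, Grund and Wachsmuth are proved in $L^p$, $2\le p<\infty$, if $mM_p<1$. For self-adjoint operators, $mM_p^2<1$ suffices. Both thresholds are exact: for every $m>1$, examples are constructed in which all three properties fail at equality. For a fixed operator and uniformly separated bounds with $a\in L^\infty$, the adjoint-based update is shown to be first-order accurate in $L^\infty$ for all affine data if and only if $m=0$. The operators for which some projected affine update has this accuracy are also characterized.

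*Mathematics Subject Classification.* 47A12, 49J40, 49K40.

*Key words and phrases.* projection equation, Bouligand derivative, critical exponent, numerical range, optimal control.

## 1. Introduction

This paper determines how much smoothing is needed in the sensitivity analysis of the equation

$$u=\Pi\big(g(\theta)-G(\theta)u\big).\tag{$\mathcal O_\theta$}$$

Here $\Pi=\Pi_{[a,b]}$ projects pointwise onto $U_{\rm ad}=\{u\in L^2(D):a\le u\le b\}$, the linear operator $G(\theta)$ is monotone, and $\theta$ is a parameter. An equivalent formulation is

$$u\in U_{\rm ad},\qquad\langle u+G(\theta)u-g(\theta),\,v-u\rangle\ge0\quad\text{for all }v\in U_{\rm ad}.\tag{$\mathcal{VI}_\theta$}$$

We write $u[\theta]$ for the solution and $\phi[\theta]=g(\theta)-G(\theta)u[\theta]$ for the adjoint variable. A subscript $0$ refers to a reference parameter $\theta_0$.

Griesse, Grund and Wachsmuth [4] approximate $u[\theta]$ by

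$$\begin{aligned}\mathcal C_1(\theta)&=u_0+u'[\theta_0](\theta-\theta_0),\\ \mathcal C_2(\theta)&=\Pi\big(u_0+u'[\theta_0](\theta-\theta_0)\big),\\ \mathcal C_3(\theta)&=\Pi\big(\phi_0+\phi'[\theta_0](\theta-\theta_0)\big),\end{aligned}$$

where primes denote Bouligand derivatives (B-derivatives). Call an update *first-order accurate* in $L^p$ if its $L^p$ error is $o(\|\theta-\theta_0\|)$. They prove Lipschitz stability in $L^\infty$, first-order accuracy of all three updates for $p<\infty$, and first-order accuracy of $\mathcal C_3$ for $p=\infty$. They assume that $G(\theta)$ maps $L^p$ into $L^{p+\delta}$, and into $L^\infty$ for large $p$.

We drop both smoothing assumptions. What remains true is governed by the two numbers

$$m=\lim_{\varepsilon\downarrow0}\ \sup\big\{\|G_0f\|_\infty:|f|\le\chi_E,\ |E|\le\varepsilon\big\},\qquad M_p=\max_{0\le s\le1}\frac{s-s^{p-1}}{1+s^p}.$$

The setting of [4] has $m=0$. Put $\nu=2$ if $G_0$ is self-adjoint and $\nu=1$ otherwise. For $m>1$, define the critical exponent $p^*\in(2,\infty)$ by

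$$m\,M_{p^*}^{\nu}=1.$$

Under assumptions (1)–(4) of Section 2, we obtain the following ranges of exponents $p\ge2$.

| | Lipschitz stability in $L^p$ | First-order accuracy of $\mathcal C_1,\mathcal C_2,\mathcal C_3$ in $L^p$ |
|---|---|---|
| $m=0$ | $p\le\infty$ | $p<\infty$; for $\mathcal C_3$ also $p=\infty$ |
| $0<m<1$ | $p\le\infty$ | $p<\infty$ |
| $m=1$ | $p<\infty$ | $p<\infty$ |
| $m>1$ | $p<p^*$ | $p<p^*$ |

Our main result is that none of these ranges can be enlarged for the class of operators with the given $m$, and in the last row with the given $\nu$. For instance, the $L^4$ theory holds for all self-adjoint operators with $m<8$, and it fails for a linear–quadratic transport control problem with $m=8$. Without self-adjointness the threshold is $2\sqrt2$.

Individual operators can behave better than the worst case. For accuracy in $L^\infty$, however, we decide every parameter-independent operator, provided that $a$ is bounded and $b-a$ is bounded away from zero. The update $\mathcal C_3$ is first-order accurate in $L^\infty$ for all affine data exactly when $m=0$. If any projected affine function of the parameter may be used instead, one gains exactly the freedom to add a nonnegative multiplication operator.

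In earlier work, directional differentiability in $L^2$ is obtained without smoothing from polyhedricity [6]. The B-differentiability results [4, 9] and the recent $L^\infty$ stability estimate in [3] use a gain of integrability. The principle that invertibility on $L^2$ persists for *some* $p>2$ goes back to Meyers [12] and Šneĭberg [14]; see also [13]. Our contribution is the exact range, together with the characterizations in $L^\infty$. The range comes from a sharp inequality (Theorem 3.1) which, to our knowledge, is new. Its proof borrows the reduction to step functions from [5, 8]. The constant $M_p$ is known as the numerical radius of the quarter turn on real $\ell_p^2$, see [11]. Our examples use dilations, a classical source of $p$-dependent spectra [2].

Section 2 fixes the assumptions. Lipschitz stability and B-differentiability below $p^*$ are proved in Sections 3 and 4. Section 5 treats a modified adjoint variable, and Section 6 characterizes accuracy in $L^\infty$. Section 7 contains the extremal examples. The letters $c$ and $C$ stand for positive constants that may change from line to line.

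## 2. Problem Setting

Let $D\subset\mathbb R^N$ be bounded and measurable, with Lebesgue measure $|D|>0$. We use the real spaces $L^p=L^p(D)$, with norms $\|\cdot\|_p$ and operator norms $\|\cdot\|_{p\to q}$, and write $\langle u,v\rangle=\int_Duv$. Multiplication by $\chi_E$ is denoted by $P_E$. The bounds $a\le b$ are measurable and may take infinite values, and $U_{\rm ad}$ contains some $u_\infty\in L^\infty$.

Let $\mathcal X$ be the space of bounded operators on $L^2$ that restrict to bounded operators on $L^\infty$, normed by the larger of the two operator norms. By the Riesz–Thorin theorem, $\|T\|_{p\to p}\le C\|T\|_{\mathcal X}$ for $2\le p\le\infty$.

A map $f$ on the normed parameter space $\Theta$ is *B-differentiable* at $\theta_0$ if
$$f(\theta)=f(\theta_0)+f'(\theta_0)(\theta-\theta_0)+o(\|\theta-\theta_0\|)$$
with $f'(\theta_0)$ positively homogeneous. We assume throughout:

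1. $g:\Theta\to L^\infty$ is Lipschitz near $\theta_0$ and B-differentiable at $\theta_0$.
2. $G:\Theta\to\mathcal X$ is Lipschitz near $\theta_0$, and B-differentiable at $\theta_0$ as a map into $\mathcal L(L^\infty,L^\infty)$.
3. $\langle G(\theta)v,v\rangle\ge0$ for all $v\in L^2$ and all $\theta$.
4. $u_0\in L^\infty$.

By (3), $(\mathcal{VI}_\theta)$ is strongly monotone and hence uniquely solvable [7]. Assumption (4) is automatic for bounded $a,b$, and also in the case of Remark 3.3.

**Definition 2.1.** *The concentration modulus of $T\in\mathcal X$ is*
$$m(T)=\lim_{\varepsilon\downarrow0}\ \sup_{|E|\le\varepsilon}\|TP_E\|_{\infty\to\infty}.$$

**Remark 2.2.** If $T$ is bounded from $L^s$ to $L^\infty$ for some $s<\infty$, then $\|TP_E\|_{\infty\to\infty}\le C|E|^{1/s}$, so $m(T)=0$. Convolution with any integrable kernel also has modulus zero. By duality, $m(T)$ is the usual measure of weak noncompactness of the adjoint of $T$ on $L^1$, compare [1]. We do not use this fact.

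For $2\le p<\infty$, the substitution $s=e^{-2x/p}$ gives

$$M_p=\max_{x\ge0}\frac{\sinh\sigma x}{\cosh x},\qquad\sigma=\sigma(p)=1-\frac2p.\tag{2.1}$$

Thus $M_p$ increases continuously and strictly from $M_2=0$ to the limit $1$. Also, $M_4=\max_{y\ge0}y/(1+2y^2)=1/\sqrt8$. Let $m=m(G_0)$, let $\nu$ and $p^*$ be as in the introduction, and put $p^*=\infty$ if $m\le1$. For finite $p\ge2$, the condition $p<p^*$ is then equivalent to $mM_p^\nu<1$.

**Definition 2.3.** *A finite exponent $p\ge2$ is admissible if $p<p^*$. The exponent $\infty$ is admissible if $m(G_0-\kappa)<1$ for some nonnegative $\kappa\in L^\infty$, regarded as a multiplication operator.*

In particular, $\infty$ is admissible if $m<1$.

Two elementary facts will be used repeatedly. Since $\Pi$ is pointwise nondecreasing and nonexpansive, any two measurable functions satisfy

$$\Pi\xi-\Pi\xi'=d\,(\xi-\xi')\quad\text{for some measurable }d:D\to[0,1].\tag{2.2}$$

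Consequently, errors are bounded from below by residuals: for $v\in L^2$ and $2\le p\le\infty$,

$$\|v-\Pi(g(\theta)-G(\theta)v)\|_p\le\big(1+\|G(\theta)\|_{p\to p}\big)\,\|v-u[\theta]\|_p.\tag{2.3}$$

## 3. Lipschitz Stability below the Critical Exponent

We first estimate how much monotonicity an operator can lose in passing from $L^2$ to $L^p$.

**Theorem 3.1.** *Let $T\in\mathcal X$ be monotone and $2<p<\infty$. Then*
$$\langle Tw,|w|^{p-2}w\rangle\ge-M_p\,\|T\|_{\infty\to\infty}\,\|w\|_p^p\qquad\text{for all }w\in L^p.$$
*If $T$ is self-adjoint, $M_p$ can be replaced by $M_p^2$.*

*Proof.* Both sides are continuous in $w\in L^p$. We may therefore take a finite sum $w=\sum_iw_i\chi_{A_i}$ with disjoint sets $A_i$ and $w_i\ne0$. Put $T_{ij}=\langle T\chi_{A_j},\chi_{A_i}\rangle$. The quadratic form of this matrix is nonnegative. Applying $T$ to $\sum_j\operatorname{sign}(T_{ij})\chi_{A_j}$ and integrating over $A_i$ gives

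$$\sum_j|T_{ij}|\le\|T\|_{\infty\to\infty}|A_i|.\tag{3.1}$$

Let $v_i=|w_i|^{p/2}\operatorname{sign}w_i$, $x_i=\log|v_i|$ and $M=M_p$. Then $\|w\|_p^p=\sum_iv_i^2|A_i|$, and

$$Q:=\langle Tw,|w|^{p-2}w\rangle=\sum_{i,j}T_{ij}v_iv_j\,e^{\sigma(x_i-x_j)}.$$

We compare $e^{\sigma x}$ with $F(x)=e^{-\sigma|x|}+Me^{-|x|}$. For $x\le0$ we have $e^{\sigma x}-F(x)=-Me^x$. For $x\ge0$ the difference equals $2\sinh\sigma x-Me^{-x}$, which lies in $[-Me^{-x},Me^x]$ by (2.1). Hence

$$|e^{\sigma x}-F(x)|\le Me^x\qquad\text{for all }x\in\mathbb R.\tag{3.2}$$

For $s>0$ we have $e^{-s|x|}=\frac1\pi\int_{\mathbb R}\frac{s\cos\zeta x}{s^2+\zeta^2}\,d\zeta$, so $F$ is a positive mixture of cosines. Moreover, $\sum T_{ij}v_iv_j\cos\zeta(x_i-x_j)$ is the sum of the values of the quadratic form at $(v_i\cos\zeta x_i)_i$ and $(v_i\sin\zeta x_i)_i$. Therefore $\sum T_{ij}v_iv_jF(x_i-x_j)\ge0$, and (3.2) yields

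$$Q\ge-M\sum_{i,j}|T_{ij}|\,|v_iv_j|\,e^{x_i-x_j}=-M\sum_{i,j}|T_{ij}|\,v_i^2.$$

The first claim now follows from (3.1).

If $T$ is self-adjoint, then $Q=\sum T_{ij}v_iv_j\cosh\sigma(x_i-x_j)$. By (2.1),

$$0\le\cosh\sigma x-1=2\sinh^2\tfrac{\sigma x}2\le2M^2\cosh^2\tfrac x2=M^2(1+\cosh x).$$

It follows that $|\cosh\sigma x-(1+M^2)|\le M^2\cosh x$. Since $|v_iv_j|\cosh(x_i-x_j)=(v_i^2+v_j^2)/2$, we obtain

$$Q\ge(1+M^2)\sum_{i,j}T_{ij}v_iv_j-M^2\sum_{i,j}|T_{ij}|\frac{v_i^2+v_j^2}2\ge-M^2\sum_{i,j}|T_{ij}|\,v_i^2.$$

Again (3.1) finishes the proof. □

Only the large values of a function matter for its integrability. This lets us replace the operator norm by the concentration modulus.

**Proposition 3.2.** *Let $p$ be admissible. There are a neighborhood of $\theta_0$ and a constant $C$ with the following property. If $\theta$ lies in this neighborhood, $d:D\to[0,1]$ is measurable, $h\in L^p$, and $w\in L^2$ satisfies*
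$$w=d\,\big(h-G(\theta)w\big),\tag{3.3}$$
*then $w\in L^p$ and $\|w\|_p\le C\|h\|_p$.*

*Proof.* Equation (3.3) implies the pointwise inequality

$$w^2\le w\,\big(h-G(\theta)w\big).\tag{3.4}$$

Integration gives $\|w\|_2\le\|h\|_2$. This settles $p=2$ and shows that $I+dG(\theta)$ is injective on $L^2$.

Let $p>2$. Assume first that $\theta=\theta_0$ and that $w$ is known to lie in $L^p$. For $\varepsilon>0$ set
$$\Lambda=\varepsilon^{-1/2}\|h\|_2,\qquad E=\{|w|>\Lambda\},\qquad w_1=P_Ew.$$
Then $|E|\le\varepsilon$ and $|w-w_1|\le\Lambda$.

If $p<\infty$, fix $\varepsilon$ such that $\mu:=M_p^\nu\sup_{|A|\le\varepsilon}\|G_0P_A\|_{\infty\to\infty}<1$. Multiply (3.4) by $|w_1|^{p-2}$, integrate, and apply Theorem 3.1 to $P_EG_0P_E$. This gives

$$(1-\mu)\|w_1\|_p^p\le\|h-G_0(w-w_1)\|_p\|w_1\|_p^{p-1}\le(\|h\|_p+C\Lambda)\|w_1\|_p^{p-1}.$$

If $p=\infty$, put $K=G_0-\kappa$ and fix $\varepsilon$ such that $\mu:=\sup_{|A|\le\varepsilon}\|KP_A\|_{\infty\to\infty}<1$. From $(1+d\kappa)w=d(h-Kw)$ we get
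$$\|w\|_\infty\le\|h\|_\infty+\mu\|w\|_\infty+C\Lambda.$$
In both cases $\|w\|_p\le C\|h\|_p$, with $C$ independent of $d$.

Now let $y\in L^p$ and $f=y+dG_0y$. The function $w=y-f$ satisfies (3.3) with $h=-G_0f$, so $\|y\|_p\le C\|f\|_p$. The same bound holds with $sd$ in place of $d$, for $0\le s\le1$. By the method of continuity, $I+dG_0$ is invertible on $L^p$, and its inverse is bounded uniformly in $d$. A Neumann series extends this to $I+dG(\theta)$ for $\theta$ near $\theta_0$. Thus (3.3) has a solution in $L^p$ with the asserted bound. By injectivity, it is the only solution in $L^2$. □

**Remark 3.3.** Assumption (4) was not used in this proof. By (2.2), $w=u_0-u_\infty$ solves (3.3) at $\theta_0$ with $h=g_0-u_\infty-G_0u_\infty\in L^\infty$. Hence (4) holds whenever $\infty$ is admissible.

**Theorem 3.4.** *For every admissible $p$, the maps $u[\cdot]$ and $\phi[\cdot]$ are Lipschitz continuous into $L^p$ near $\theta_0$.*

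*Proof.* By (2.2), $w=u[\theta]-u[\theta']$ satisfies (3.3) with
$$h=g(\theta)-g(\theta')-\big(G(\theta)-G(\theta')\big)u[\theta'].$$
Taking $\theta'=\theta_0$ and using (4), we see that $u[\cdot]$ is bounded in $L^p$ near $\theta_0$. For general $\theta'$ near $\theta_0$ we then have $\|h\|_p\le C\|\theta-\theta'\|$, and Proposition 3.2 proves the claim for $u[\cdot]$. The claim for $\phi[\cdot]$ follows from its definition. □

At and above the critical exponent, a weaker modulus of continuity survives.

**Proposition 3.5.** *Suppose that $a,b\in L^\infty$ and $\|G_0\|_{\infty\to\infty}=m>1$. For $p^*\le p<\infty$ and small $t=\|\theta-\theta_0\|>0$,*
$$\|u[\theta]-u_0\|_p\le C\,t^{p^*/p}\,|\log t|^{1/p}.$$

*Proof.* The function $w=u[\theta]-u_0$ is uniformly bounded. It satisfies $w=d(h-G_0w)$ with $h=g(\theta)-g_0-(G(\theta)-G_0)u[\theta]$, and $\|h\|_\infty\le Ct$. For $2<s<p^*$, (3.4) and Theorem 3.1 give
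$$(1-mM_s^\nu)\|w\|_s^s\le\|h\|_\infty\|w\|_{s-1}^{s-1}\le Ct^s.$$
The last step uses Theorem 3.4 with the exponent $\max\{2,p^*-1\}$, so $C$ is independent of $s$.

By (2.1), $M_s/\sigma(s)$ is nondecreasing. Hence $mM_s^\nu=(M_s/M_{p^*})^\nu\le\sigma(s)/\sigma(p^*)$, and so $1-mM_s^\nu\ge c(p^*-s)$. The choice $s=p^*-1/|\log t|$ yields $\|w\|_p^p\le C\|w\|_s^s\le Ct^{p^*}|\log t|$. □

## 4. B-Differentiability below the Critical Exponent

In this section and the next, $t=\|\theta-\theta_0\|$. Let $\Pi'(\phi_0;\cdot)$ be the pointwise directional derivative of $\Pi$ at $\phi_0$. At each point it is the projection onto $\{0\}$, a half-line starting at $0$, or $\mathbb R$. As in [4], define $\hat u$ and $\hat\phi$ by

$$\hat u=\Pi'(\phi_0;\hat\phi),\qquad\hat\phi=g'(\theta_0)(\theta-\theta_0)-\big(G'(\theta_0)(\theta-\theta_0)\big)u_0-G_0\hat u.\tag{4.1}$$

This is an equation of type $(\mathcal O_\theta)$ with different bounds. It has a unique solution in $L^2$, which is positively homogeneous in $\theta-\theta_0$. By (1), (2) and (4), the first two terms of $\hat\phi$ are $O(t)$ in $L^\infty$. Since $\hat u=d\hat\phi$ with $d(x)\in\{0,1\}$, Proposition 3.2 gives

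$$\|\hat u\|_p+\|\hat\phi\|_p\le Ct\qquad\text{for admissible }p.\tag{4.2}$$

The remainders $e_u=u[\theta]-u_0-\hat u$ and $e_\phi=\phi[\theta]-\phi_0-\hat\phi$ satisfy

$$e_\phi=R-G_0e_u,\qquad\|R\|_p=o(t)\quad\text{for admissible }p.\tag{4.3}$$

Indeed,
$$\begin{aligned}R={}&\big[g(\theta)-g_0-g'(\theta_0)(\theta-\theta_0)\big]-\big[G(\theta)-G_0-G'(\theta_0)(\theta-\theta_0)\big]u_0\\&-(G(\theta)-G_0)(u[\theta]-u_0).\end{aligned}$$
The first line is $o(t)$ in $L^\infty$, and the second is $O(t^2)$ in $L^p$ by Theorem 3.4.

**Theorem 4.1.** *Let $2\le p<p^*$. Then $u[\cdot]$ and $\phi[\cdot]$ are B-differentiable at $\theta_0$ into $L^p$, with derivatives given by (4.1). The updates $\mathcal C_1,\mathcal C_2,\mathcal C_3$ are first-order accurate in $L^p$.*

*Proof.* Put $\rho=\Pi(\phi_0+\hat\phi)-u_0-\hat u$. We estimate it by the norm gap argument of [4, 10]. Let $s(x)\in(0,\infty]$ be the distance from $\phi_0(x)$ to $\{a(x),b(x)\}\setminus\{\phi_0(x)\}$. Then $|\rho|\le|\hat\phi|$, and $\rho$ vanishes outside $A=\{|\hat\phi|>s\}$. Since $\hat\phi\to0$ in measure, $|A|\to0$ as $t\to0$. Choose $p_1\in(p,p^*)$. Hölder's inequality and (4.2) give
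$$\|\rho\|_p\le|A|^{1/p-1/p_1}\|\hat\phi\|_{p_1}=o(t).$$

Let $w=u[\theta]-\Pi(\phi_0+\hat\phi)=e_u-\rho$. By (2.2) and (4.3),
$$w=d\,e_\phi=d\,(R-G_0\rho-G_0w).$$
Proposition 3.2 yields $\|w\|_p=o(t)$. Hence $\|e_u\|_p=o(t)$, and $\|e_\phi\|_p=o(t)$ by (4.3). The errors of $\mathcal C_1$ and $\mathcal C_3$ are $e_u$ and $w$, and $|u[\theta]-\mathcal C_2(\theta)|\le|e_u|$. □

## 5. A Modified Adjoint Variable

We turn to $L^\infty$. The relevant operators are those of the form

$$G_0=\kappa+K,\qquad0\le\kappa\in L^\infty,\qquad m(K)=0.\tag{5.1}$$

For them we define

$$\psi[\theta]=\frac{\phi[\theta]+\kappa u[\theta]}{1+\kappa},\qquad\mathcal C_4(\theta)=\Pi\Big(\psi_0+\frac{\hat\phi+\kappa\hat u}{1+\kappa}\Big).$$

For $\kappa=0$, these are $\phi[\theta]$ and $\mathcal C_3(\theta)$.

**Theorem 5.1.** *Under (5.1), $\psi[\cdot]$ is B-differentiable at $\theta_0$ into $L^\infty$, and $\mathcal C_4$ is first-order accurate in $L^\infty$.*

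*Proof.* The exponent $\infty$ is admissible, so $\|e_u\|_\infty\le Ct$ by Theorem 3.4 and (4.2). Theorem 4.1 gives $\|e_u\|_2=o(t)$. For fixed $\eta>0$, the measure of $E=\{|e_u|>\eta t\}$ therefore tends to zero. Moreover,
$$\|Ke_u\|_\infty\le\eta t\,\|K\|_{\infty\to\infty}+Ct\,\|KP_E\|_{\infty\to\infty}.$$
Since $m(K)=0$ and $\eta$ is arbitrary, $\|Ke_u\|_\infty=o(t)$. By (4.3), the remainder of $\psi[\cdot]$ equals $(R-Ke_u)/(1+\kappa)$, which is $o(t)$ in $L^\infty$.

Finally, $\psi[\theta]$ lies pointwise between $\phi[\theta]$ and $\Pi\phi[\theta]$. Thus $\Pi\psi[\theta]=u[\theta]$, and (2.2) proves the claim on $\mathcal C_4$. □

The structure (5.1) can be recognized from the values of $G_0f$ outside the support of $f$.

**Lemma 5.2.** *Let $\omega(\varepsilon)=\sup_{|E|\le\varepsilon}\|P_{D\setminus E}G_0P_E\|_{\infty\to\infty}$. If $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$, then $G_0$ has the form (5.1).*

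*Proof.* If $|A|,|B|\le\varepsilon$, then
$$|G_0\chi_A-G_0\chi_B|=|G_0\chi_{A\setminus B}-G_0\chi_{B\setminus A}|\le2\omega(\varepsilon)\quad\text{on }A\cap B.\tag{5.2}$$
Take finite partitions $\mathcal P_n$ of $D$ into sets of measure at most $1/n$, and put $\kappa_n=\sum_{B\in\mathcal P_n}\chi_B\,G_0\chi_B$. By (5.2), $(\kappa_n)$ is a Cauchy sequence in $L^\infty$. Let $\kappa$ be its limit and $K=G_0-\kappa$.

Let $|A|\le\varepsilon$. On $A$, (5.2) gives $|G_0\chi_A-\kappa|\le2\omega(\varepsilon)$. Outside $A$ we have $|G_0\chi_A|\le\omega(\varepsilon)$. Hence $\|K\chi_A\|_\infty\le2\omega(\varepsilon)$.

Every simple function with $0\le f\le\chi_E$ is a convex combination of characteristic functions of subsets of $E$. Splitting into positive and negative parts and using density, we find $\|KP_E\|_{\infty\to\infty}\le4\omega(\varepsilon)$ for $|E|\le\varepsilon$. So $m(K)=0$.

Suppose that $\kappa\le-\eta<0$ on a set of positive measure. Every subset $A$ of it with $0<|A|\le\varepsilon$ then satisfies $0\le\langle G_0\chi_A,\chi_A\rangle\le(2\omega(\varepsilon)-\eta)|A|$. This is impossible for small $\varepsilon$, so $\kappa\ge0$. □

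## 6. Update Strategies and Lower Error Estimates

We now show that Theorem 5.1 covers every operator for which such a result is possible. In this section $G=G_0\in\mathcal X$ is a fixed monotone operator, $\Theta=\mathbb R$, and $\theta_0=0$. Accuracy is understood as $\theta\downarrow0$.

By *affine data* we mean $g(\theta)=g_0+\theta h$ with $g_0,h\in L^\infty$ such that (4) holds. A *projected affine update* is a map $\theta\mapsto\Pi(\xi_0+\theta\xi_1)$, $\theta\ge0$. The real-valued measurable functions $\xi_0,\xi_1$ may depend on the problem in any way. The updates $\mathcal C_2$, $\mathcal C_3$ and $\mathcal C_4$ are of this type.

**Lemma 6.1.** *Consider affine data with $a<u_0<b$ a.e., and let $z=(I+G)^{-1}h\in L^2$. Then $\mathcal C_2(\theta)=\mathcal C_3(\theta)=\Pi(u_0+\theta z)$, and no other projected affine update is first-order accurate in $L^2$.*

*Proof.* Here $\phi_0=u_0$, and (4.1) gives $\hat u=\hat\phi=\theta z$. Suppose that $\Pi(\xi_0+\theta\xi_1)$ is first-order accurate in $L^2$. By Theorem 4.1, $(\Pi(\xi_0+\theta\xi_1)-u_0)/\theta\to z$ in $L^2$, and hence a.e. along some sequence $\theta\downarrow0$. This forces $\Pi\xi_0=u_0$, so $\xi_0=u_0\in(a,b)$. The pointwise limit of the quotient is then $\xi_1$, so $\xi_1=z$. □

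**Theorem 6.2.** *Let $a\in L^\infty$ and $b\ge a+\beta$ for a constant $\beta>0$.*

*(a) The operator $G$ has the form (5.1) if and only if, for all affine data, some projected affine update is first-order accurate in $L^\infty$.*

*(b) The following are equivalent:*

- *(i) $m(G)=0$;*
- *(ii) for all affine data, $\phi[\cdot]$ is B-differentiable at $0$ into $L^\infty$;*
- *(iii) for all affine data, $\mathcal C_3$ is first-order accurate in $L^\infty$.*

*Proof.* (a) If (5.1) holds, $\mathcal C_4$ is such an update. Suppose that (5.1) fails. We construct bad data by a gliding hump argument.

By Lemma 5.2 there is $\eta>0$ with $\omega(\varepsilon)>2\eta$ for all $\varepsilon$. So there are sets $E$ of arbitrarily small measure and functions $|\tilde f|\le\chi_E$ such that $|G\tilde f|>2\eta$ on a subset of $D\setminus E$ of positive measure. Since $\tilde f$ is half the difference of the two functions $2\chi_E\pm\tilde f$, one of them also has this last property.

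Fix $\lambda>0$ with $\lambda\,(2+72\,\eta^{-2}\|G\|_{2\to2}^2)<1$. For $k\ge1$ we can choose inductively sets $E_k$ and $B_k\subset D\setminus E_k$, and functions $f_k$, such that

$$\chi_{E_k}\le f_k\le3\chi_{E_k},\qquad|Gf_k|>2\eta\ \text{ on }B_k,\qquad0<|B_k|\le|E_k|,\qquad|E_{k+1}|\le\lambda|B_k|.$$

Let $Z_k=\bigcup_{j\ge k}E_j$ and $Y_k=E_k\setminus Z_{k+1}$. Then $|Z_{k+1}|\le2\lambda|B_k|$, and the sets $Y_j$, $j\ge k$, partition $Z_k$ up to a null set. With $s_k=4^{-k-1}\beta$, define

$$(u_0,z)=\begin{cases}(a+s_jf_j,\,-f_j)&\text{on }Y_j,\ j\ge1,\\(a+\beta/2,\,0)&\text{on }D\setminus Z_1,\end{cases}\qquad g(\theta)=(I+G)(u_0+\theta z).$$

These are affine data with reference solution $u_0$, and $a<u_0<b$ a.e. By Lemma 6.1, it suffices to show that $\mathcal C_3$ is not first-order accurate in $L^\infty$.

Let $\theta_k=2s_k$, $y=u_0+\theta_kz$ and $v=\mathcal C_3(\theta_k)=\Pi y$. On $Y_j$ we have $y-a=(s_j-2s_k)f_j$. Consequently,

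$$a+2s_k\le y\le b-2s_k\quad\text{on }D\setminus Z_k,\tag{6.1}$$

and $v-y=s_k(f_k+e_k)$ for a function $e_k$ with $|e_k|\le6\chi_{Z_{k+1}}$.

We have $\|Ge_k\|_2^2\le72\lambda\|G\|_{2\to2}^2|B_k|$. By Chebyshev's inequality and the choice of $\lambda$, the set $Z_{k+1}\cup\{|Ge_k|>\eta\}$ has measure less than $|B_k|$. Removing it from $B_k$ leaves a set $B_k'\subset D\setminus Z_k$ of positive measure, on which $v=y$ and $|G(f_k+e_k)|\ge\eta$.

Now $g(\theta_k)-Gv=y-s_kG(f_k+e_k)$. Together with (6.1), this gives
$$|v-\Pi(g(\theta_k)-Gv)|\ge s_k\min\{\eta,2\}\quad\text{on }B_k'.$$
By (2.3), $\|\mathcal C_3(\theta_k)-u[\theta_k]\|_\infty\ge c\,\theta_k$ for all $k$.

(b) Theorem 5.1 with $\kappa=0$ shows that (i) implies (ii). A derivative in $L^\infty$ must agree with the derivative in $L^2$, so (ii) implies (iii) by (2.2).

Assume (iii). By (a), $G=\kappa+K$ as in (5.1), and hence $\|\mathcal C_3(\theta)-\mathcal C_4(\theta)\|_\infty=o(\theta)$ for all affine data. Suppose that $\kappa\ne0$. Choose $\eta>0$ and disjoint sets $A_k\subset\{\kappa\ge\eta\}$ of positive measure. Put $s=2^{-k}$ on $A_k$ and $s=1$ elsewhere, and let

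$$g(\theta)=a+Ga-s+\theta.\tag{6.2}$$

Then $u_0=a$, $\phi_0=a-s$, $\hat u=0$ and $\hat\phi=\theta$. Thus
$$\mathcal C_3(\theta)=\Pi(a+\theta-s),\qquad\mathcal C_4(\theta)=\Pi\Big(a+\frac{\theta-s}{1+\kappa}\Big).$$
For $\theta=2^{1-k}\le\beta$, these functions differ on $A_k$ by at least $\theta\eta/(2+2\eta)$. This is a contradiction. Hence $\kappa=0$, and (i) holds. □

**Remark 6.3.** Both constructions satisfy strict complementarity, that is, $\phi_0\notin\{a,b\}$ a.e. The data (6.2), with any disjoint sets $A_k$ of positive measure, also show that $\mathcal C_1$ and $\mathcal C_2$ fail in $L^\infty$ for *every* $G$. Indeed, both updates equal $a$, and their residual in (2.3) has modulus $\theta/2$ on $A_k$ when $\theta=2^{1-k}\le\beta$.

## 7. Extremal Examples and Optimal Control

It remains to show that the exponents in Theorems 3.4 and 4.1 are optimal. Throughout this section,

$$D=(0,1),\qquad a=-1,\quad b=1,\qquad\theta_0=0,\qquad g(\theta)=\theta h\quad(\theta\in\mathbb R),$$

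and $G$ does not depend on $\theta$. Thus $u_0=\phi_0=0$, and the reference solution has distance $1$ from both bounds.

### 7.1. Control of a Transport Equation

For $q=e^\tau>1$, let $(Vu)(x)=q\,u(q^2x)$, where $u$ is extended by zero. Then $V$ is an isometry of $L^2$, with adjoint $(V^\star u)(x)=q^{-1}u(q^{-2}x)$. For $\gamma>0$, consider the problem

$$\text{minimize}\quad\tfrac12\|y(1,\cdot)-y(0,\cdot)\|_2^2+\tfrac\gamma2\|u-\theta h\|_2^2\quad\text{over }u\in U_{\rm ad},\tag{$\mathcal T_\theta$}$$

where
$$y_t=\tau\,(2xy_x+y)\ \text{ in }(0,1)^2,\qquad y(t,1)=0,\qquad y(0,\cdot)=u.$$

The solution by characteristics is $y(t,x)=q^tu(q^{2t}x)$, so $y(1,\cdot)=Vu$. The optimality condition is therefore $(\mathcal O_\theta)$ with the self-adjoint monotone operator

$$G^{(2)}=\gamma^{-1}(V-I)^\star(V-I)=\gamma^{-1}(2I-V-V^\star).$$

For the non-self-adjoint case we use $G^{(1)}=\gamma^{-1}(V^\star-V)$, which is skew-adjoint and hence monotone.

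Let $D_n=(q^{-2n-2},q^{-2n})$ for $n\ge0$. If $v$ has the constant value $v_n$ on each $D_n$, and $v_{-1}:=0$, then

$$\gamma\,(G^{(\nu)}v)_n=-q\,v_{n-1}+2(\nu-1)\,v_n-(-1)^\nu q^{-1}v_{n+1}.\tag{7.1}$$

It follows that

$$m(G^{(\nu)})=\|G^{(\nu)}\|_{\infty\to\infty}=\frac{q+2(\nu-1)+q^{-1}}\gamma=\frac{(2\cosh(\tau/\nu))^\nu}\gamma.\tag{7.2}$$

The upper bound is the triangle inequality. For the lower bound, choose suitable signs on $D_{n-1},D_n,D_{n+1}$, put $v=0$ elsewhere, and let $n\to\infty$.

### 7.2. Sharpness of the Exponents

**Theorem 7.1.** *Let $\nu\in\{1,2\}$ and $m>1$, and define $p^*$ by $mM_{p^*}^\nu=1$. There are $q$, $\gamma$ and $h\in L^\infty$ such that $G=G^{(\nu)}$ satisfies $m(G)=\|G\|_{\infty\to\infty}=m$, and the following hold.*

*(a) $\|u[\theta]\|_\infty=1$ for all $\theta\ne0$.*

*(b) $\|u[\theta]\|_{p^*}\ge c\,\theta|\log\theta|^{1/p^*}$ for small $\theta>0$. In particular, neither $u[\cdot]$ nor $\phi[\cdot]$ is Lipschitz continuous or B-differentiable at $0$ into $L^{p^*}$.*

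*(c) Along a sequence $\theta_k\downarrow0$,*
$$\|\mathcal C_i(\theta_k)-u[\theta_k]\|_p\ge c\,\theta_k^{\,p^*/p}\qquad\text{for }i=1,2,3\text{ and }2\le p\le\infty.$$
*No projected affine update is first-order accurate in $L^{p^*}$.*

*Proof.* Let $\sigma=1-2/p^*$, and let $x_*>0$ be a maximizer in (2.1). Choose

$$\tau=\nu x_*,\qquad\gamma=(2\sinh\sigma x_*)^\nu,\qquad r=q^{2/p^*}\in(1,q).$$

By (7.2), $m(G)=M_{p^*}^{-\nu}=m$.

Let $z=r^n$ on $D_n$. Since $|D_n|=(1-q^{-2})r^{-np^*}$, the function $z$ belongs to $L^p$ exactly for $p<p^*$. We insert $z$ into (7.1) and use $q/r=e^{\sigma\tau}$. For $n\ge1$,

$$\frac{\gamma\,(Gz)_n}{z_n}=\begin{cases}-2\sinh\sigma\tau&\text{if }\nu=1,\\2-2\cosh\sigma\tau&\text{if }\nu=2.\end{cases}$$

Both expressions equal $-\gamma$. For $n=0$, the term $-q\,r^{-1}$ is missing from (7.1). Hence

$$(I+G)z=h:=\frac q{\gamma r}\,\chi_{D_0}\in L^\infty.$$

(a) If $\|u[\theta]\|_\infty<1$, the projection is inactive and $(I+G)u[\theta]=\theta h$. Then $u[\theta]=\theta z$, which is unbounded for $\theta\ne0$. This is a contradiction.

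(b) Let $r^{-k-1}<\theta\le r^{-k}$, $u=u[\theta]$ and $v=\Pi(\theta z)$. Monotonicity and $(\mathcal{VI}_\theta)$ give
$$\|u-\theta z\|_2^2\le\langle(I+G)(u-\theta z),u-\theta z\rangle\le\langle(I+G)(u-\theta z),v-\theta z\rangle.$$
We have $v=\theta z$ on $D_n$ for $n\le k$, and $|v-\theta z|\le\theta z$ elsewhere. Therefore
$$\|u-\theta z\|_2\le C\|v-\theta z\|_2\le C\theta\,(r/q)^k.$$

On the other hand, $\|\theta z\|_{L^2(D_n)}=(1-q^{-2})^{1/2}\,\theta\,(r/q)^n$. So there is $n_0$, independent of $\theta$, such that
$$\|u\|_{L^2(D_n)}\ge\tfrac12\|\theta z\|_{L^2(D_n)}\qquad\text{for }0\le n\le k-n_0.$$
As $z$ is constant on $D_n$, Hölder's inequality gives, for these $n$,
$$\int_{D_n}|u|^{p^*}\ge2^{-p^*}\int_{D_n}(\theta z)^{p^*}=c\,\theta^{p^*}.$$
Summation over $n$ proves the estimate. The same lower bound holds for $\phi[\theta]$, because $|\phi[\theta]|\ge|u[\theta]|$. Either Lipschitz continuity or B-differentiability would imply a bound $O(\theta)$.

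(c) Let $\theta_k=r^{-k-1/2}$ and $v=\Pi(\theta_kz)$. By Lemma 6.1, $v=\mathcal C_2(\theta_k)=\mathcal C_3(\theta_k)$. We have $v_n=\theta_kz_n$ for $n\le k$, while $v_{k+1}=\theta_kz_{k+1}-(\sqrt r-1)$. By (7.1),
$$v_k=r^{-1/2},\qquad\big|(\theta_kh-Gv)_k-v_k\big|=\frac{\sqrt r-1}{\gamma q}.$$
On $D_k$, the residual in (2.3) therefore has modulus at least
$$\min\Big\{\frac{\sqrt r-1}{\gamma q},\ 1-r^{-1/2}\Big\}>0.$$
Since $|D_k|=c\,\theta_k^{p^*}$, (2.3) proves the bound for $\mathcal C_2$ and $\mathcal C_3$. The error of $\mathcal C_1$ is pointwise at least that of $\mathcal C_2$. The last assertion follows from Lemma 6.1. □

**Remark 7.2.** Proposition 3.5 shows that the order in (b) is exact. A concrete instance is $(\mathcal T_\theta)$ with $\gamma=2$ and $q=7+4\sqrt3$, for which $m=8$, $r=2+\sqrt3$ and $p^*=4$. The theorem also shows that both constants in Theorem 3.1 are optimal for every $p\in(2,\infty)$. Indeed, with a smaller constant, the proofs of Proposition 3.2 and Theorem 3.4 would apply at $p=p^*$, contrary to (b).

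Finally, the condition $m<1$ for stability in $L^\infty$ cannot be relaxed to $m\le1$.

**Theorem 7.3.** *There are a self-adjoint monotone $G\in\mathcal X$ with $m(G)=\|G\|_{\infty\to\infty}=1$ and a function $h\in L^\infty$ such that $\|u[\theta]\|_\infty=1$ for all $\theta\ne0$.*

*Proof.* For each integer $q\ge2$, let $G_q$ be the operator $G^{(2)}$ with $\gamma=q+2+q^{-1}$. Then $\|G_q\|_{2\to2}\le1$, and $m(G_q)=\|G_q\|_{\infty\to\infty}=1$ by (7.2). The function with values $v_n=\min\{(n+1)/q,1\}$ has $\|v\|_\infty=1$. By (7.1),
$$\big|((I+G_q)v)_n\big|=\frac{|4v_n+q(v_n-v_{n-1})+q^{-1}(v_n-v_{n+1})|}{q+2+q^{-1}}\le\frac6q.$$

Transfer $G_q$ to the interval $(2^{1-q},2^{2-q})$ by an affine change of variables, and let $G$ be the direct sum of these operators. It is self-adjoint and monotone, and $m(G)=\|G\|_{\infty\to\infty}=1$.

On $L^\infty$, the operator $I+G$ is injective but not bounded below. By the open mapping theorem it is not surjective, so we can choose $h\in L^\infty\setminus(I+G)L^\infty$. If $\|u[\theta]\|_\infty<1$ for some $\theta\ne0$, then $(I+G)u[\theta]=\theta h$. This contradicts the choice of $h$. □

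Theorems 6.2, 7.1 and 7.3, together with Remark 6.3, show that every range in the table of Section 1 is maximal.
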